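\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{assp}{Assumption}
\theoremstyle{definition}
\newtheorem{exam}{Example}

\newcommand{\bR}{\mathbb R}
\newcommand{\mA}{\mathcal A}
\newcommand{\tA}{{\tilde{\mathcal A}}}
\newcommand{\tC}{{\tilde{\mathcal A}^c}}
\newcommand{\bl}{\hat\beta_\lambda}
\newcommand{\bt}{\hat\beta_\tau}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{A Short Proof of Asymptotic Normality for the\\
Method of Contraction-Expansion (MOCE) in Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MOCE estimator of Wang, Zhou, Tang and Song debiases the LASSO with a block
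triangular ridge matrix built on an expanded model. We give a short,
self-contained proof of its asymptotic normality. The debiasing step is one
Gauss--Seidel sweep, and the classical positivity identity for that iteration
controls both blocks at once. The LASSO error then only needs to be bounded, so
no oracle inequality, restricted eigenvalue condition or tail bound is used.
The original proof relies on four conditions that its statement leaves
implicit. We prove the theorem under the same or weaker conditions, and show by
counterexamples that it is false if any one of the four is omitted.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let a response $y\in\bR^n$ and a fixed $n\times p$ design $X$ be related by
\begin{equation}\label{eq:model}
 y=X\beta^*+\epsilon,
\end{equation}
where the errors are i.i.d.\ with mean zero and fixed variance
$\sigma^2\in(0,\infty)$, and $p\to\infty$ with $n$. Write $S=X^TX/n$, with the
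columns scaled so that $S_{jj}=1$. The support of $\beta^*$ is $\mA$, of size
$a$. A LASSO estimator $\bl$ \cite{tib} minimizes
$\|y-X\beta\|_2^2/(2n)+\lambda\|\beta\|_1$. Its Karush--Kuhn--Tucker (KKT)
condition is
\begin{equation}\label{eq:kkt}
 \lambda\kappa=n^{-1}X^T\epsilon-S(\bl-\beta^*),\qquad
 |\kappa_j|\le1,\quad \kappa_j\hat\beta_{\lambda,j}=|\hat\beta_{\lambda,j}|.
\end{equation}

Three approaches to inference on $\beta^*$ bear on this paper. (i) One may refit
a selected model, and justify the refit by sample splitting \cite{wr} or by
showing that the selection is asymptotically nonrandom \cite{ly,zsw}. (ii) One
may widen intervals to allow for every possible selection \cite{berk}. (iii) One
may remove the shrinkage bias with an approximate inverse of $S$
\cite{zz,vbrd,jm}; a related construction starts from ridge regression
\cite{buh}.

The method of contraction and expansion (MOCE) of Wang, Zhou, Tang and Song
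\cite{moce} is of the third kind. For an expanded model
$\tA\subset\{1,\dots,p\}$ of size $\tilde a$ and ridge parameters
$\tau_a,\tau_c>0$, their estimator is
\begin{equation}\label{eq:moce}
 \bt=\bl+\lambda L^{-1}\kappa,\qquad
 L=\begin{pmatrix}S_{\tA\tA}+\tau_aI&0\\ S_{\tC\tA}&S_{\tC\tC}+\tau_cI\end{pmatrix}.
\end{equation}
For a unit vector $d$, put $v^2=\sigma^2d^TL^{-1}S(L^{-1})^Td$ and, when $v>0$,
\[
 T=\frac{\sqrt n\,d^T(\bt-\beta^*)}{v},\qquad
 Z=\frac{d^TL^{-1}X^T\epsilon}{\sqrt n\,v}.
\]
Their main result \cite[Theorem 5.1]{moce} is that
\begin{equation}\label{eq:claim}
 T=Z+o_p(1)\quad\text{and}\quad Z\sim N(0,1).
\end{equation}
It assumes Gaussian errors, the conditions $RE(a,3)$ and
$SE(\max(\tilde a,\hat a))$ recalled in Section~\ref{sec:notation}, Assumptions
\ref{as:true} and \ref{as:lasso} below, a bounded number of nonzero entries in
$d$, $v>0$, and
\begin{equation}\label{eq:oldrates}
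 a=o\Big(\frac n{\log p}\Big),\quad \lambda\asymp\sqrt{\frac{\log p}n},\quad
 \tau_a=o\Big(\frac{\sqrt{\log p}}n\Big),\quad
 \tau_c=O\big(\sqrt{\lmax(p-\tilde a)}\big).
\end{equation}
The proof in \cite{moce} reads these hypotheses in the following
way.\footnote{We also read the unit column norm in \cite{moce} as $S_{jj}=1$,
since $S_{jj}=1/n$ would contradict $RE(a,3)$. All comparisons concern the arXiv
text. We make no claim about the statements in the journal version \cite{jmlr},
which expands the model by forward screening.}
\begin{itemize}
\item[(R1)] The order of $\tau_c$ in \eqref{eq:oldrates} is also a lower bound.
This is used for the term $I_{22}r_a$ in their Lemma 4.1.
\item[(R2)] The upper sparse eigenvalue is also bounded at $|\mA\cap\tC|$, the
number of omitted signals. This is used for the term $I_{13}$ in that lemma.
\item[(R3)] The condition $v>0$ holds uniformly in $n$. This is used when the
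remainder is divided by $v$.
\item[(R4)] The expanded model is given, that is, independent of $\epsilon$.
This is used for the law of $Z$.
\end{itemize}
Taken word for word, without these readings, the theorem is false. We show that
\eqref{eq:claim} can fail when any one of them is dropped and the other three
are kept. The theorem to be proved is therefore \eqref{eq:claim} under the
stated hypotheses and (R1)--(R4).

The only earlier proof we know is the authors' own. It solves the two blocks of
the KKT condition in turn and estimates five remainder terms. It uses a separate
lemma on norms of ridge matrices, and the oracle inequality
$\|\bl-\beta^*\|_1=O_p(a\sqrt{\log p/n})$ \cite{brt}. The latter rests on a
Gaussian maximal inequality, a cone argument and the restricted eigenvalue
condition, and needs a large enough constant in $\lambda$.

Our contribution has three parts. (i) We replace the blockwise analysis by one
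positivity inequality, and the oracle inequality by a bound on $\|\bl-\beta^*\|_2$
that follows from Cauchy--Schwarz. The only fact about the errors used to bound
the remainder is $\mathbb E\|\epsilon\|_2^2=n\sigma^2$. (ii) The argument
gives more than the original. It does not need $RE(a,3)$, sparsity of $d$, a
lower bound on $\lambda$ or an upper bound on $\tau_c$, and it allows any
$\tau_a=o(n^{-1/2})$. (iii) We give the four counterexamples.

The ingredients are classical. Splitting a debiased estimator into noise and
remainder goes back to \cite{zz,vbrd,jm}. Multiplying the KKT condition by the
estimation error is a standard step \cite{vdg}. The identity
\eqref{eq:gs} is the one behind the Ostrowski--Reich theorem on the
Gauss--Seidel iteration \cite{reich,ost}. The estimate \eqref{eq:leak} is taken
from \cite{moce}. Each is derived where it is used.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:prelim} bounds the
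LASSO error, and Section~\ref{sec:method} bounds the MOCE remainder. The three
lemmas in these sections give the theorem, which is stated in
Section~\ref{sec:main} with two complements. Section~\ref{sec:examples} presents
the counterexamples, and Section~\ref{sec:disc} closes with a discussion. The
Appendix verifies the hypotheses of the counterexamples.

\section{Notation}\label{sec:notation}
Index sets in subscripts denote subvectors and submatrices, $e_j$ is the $j$th
coordinate vector, and $|W|_\infty=\max_{i,j}|W_{ij}|$. We use the seminorm
$\|\nu\|_S=\|X\nu\|_2/\sqrt n$, for which
$|\nu^TS\nu'|\le\|\nu\|_S\|\nu'\|_S$.

The sparse eigenvalues $\lmin(s)$ and $\lmax(s)$ are the minimum and maximum of
$\|\nu\|_S^2$ over unit vectors with at most $s$ nonzero entries. Both are set
to $1$ when $s=0$, so that $\lmin(s)\le1\le\lmax(s)$ for all $s$. Condition
$SE(s)$ asks that they stay away from $0$ and $\infty$, with probability tending
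to one if $s$ is random. For $s\ge1$, condition $RE(s,3)$ asks that
$\|\nu\|_S^2\ge\phi_0\|\nu\|_2^2$, with a constant $\phi_0>0$, whenever
$\|\nu_{J^c}\|_1\le3\|\nu_J\|_1$ for some $J$ with $|J|\le s$.

Let $\hat a$ be the number of nonzero entries of $\bl$, and let
$b_{fn}=|\mA\cap\tC|$. We split the LASSO error as
\[
 h=\bl-\beta^*=f+g,
\]
where $f$ is supported on $\tA$ and $g$ on $\tC$, and we put
\[
 \delta=\|g\|_2+\|g\|_S,\qquad \phi=\lmin(\tilde a),\qquad
 c=\min(\phi,2\tau_c)\le1 .
\]

\section{Preliminary Results}\label{sec:prelim}
We place a single condition on the design. It follows from
$SE(\max(\tilde a,\hat a))$ and (R2).

\begin{assp}\label{as:design}
The quantities $1/\phi$, $\lmax(\tilde a)$, $\lmax(\hat a)$ and $\lmax(b_{fn})$
are $O_p(1)$.
\end{assp}

From now on we work on the event $\phi>0$, whose probability tends to one. The
next bound is deterministic and holds for every $\lambda>0$.

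\begin{lemma}\label{lem:lasso}
Let $B=\|\epsilon\|_2/\sqrt n+\lambda\sqrt{a/\phi}$. Then
$\sqrt\phi\,\|h\|_2\le B+2\delta$.
\end{lemma}

\begin{proof}
Since $f$ is supported on $\tA$ and $\phi\le1$,
\begin{equation}\label{eq:compare}
 \sqrt\phi\,\|h\|_2\le\|f\|_S+\|g\|_2\le\|h\|_S+\delta .
\end{equation}
Multiply \eqref{eq:kkt} by $h^T$. As $\kappa_jh_j\ge0$ for $j\notin\mA$,
Cauchy--Schwarz and \eqref{eq:compare} give
\[
 \|h\|_S^2=\frac{\epsilon^TXh}n-\lambda\kappa^Th
 \le\frac{\|\epsilon\|_2}{\sqrt n}\|h\|_S+\lambda\sqrt a\,\|h\|_2
 \le B(\|h\|_S+\delta).
\]
The left side is at least $(\|h\|_S-\delta)(\|h\|_S+\delta)$, so
$\|h\|_S\le B+\delta$. Insert this in \eqref{eq:compare}.
\end{proof}

\section{MOCE Method}\label{sec:method}
\subsection{MOCE as a Gauss--Seidel sweep}
The matrix $L$ is invertible because its diagonal blocks are positive definite.
By \eqref{eq:kkt}, $\bt=\bl+L^{-1}(X^Ty/n-S\bl)$. This is one block
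Gauss--Seidel sweep for the normal equations, started at $\bl$ and damped by the
ridge terms. Subtracting $\beta^*$ gives
\begin{equation}\label{eq:decomp}
 \bt-\beta^*=n^{-1}L^{-1}X^T\epsilon+r,\qquad r=h-L^{-1}Sh .
\end{equation}
For a unit vector $d$, let $u$ solve $L^Tu=d$. Then
\begin{equation}\label{eq:TZ}
 v=\sigma\|u\|_S,\qquad Z=\frac{(Xu)^T\epsilon}{\sigma\|Xu\|_2},\qquad
 T-Z=\frac{\sqrt n\,d^Tr}{v}.
\end{equation}
The columns of $L$ indexed by $\tA$ are those of $S+\tau_aI$. Hence
$d^Tf=u^TLf=u^TSf+\tau_au^Tf$, and
\begin{equation}\label{eq:key}
 d^Tr=d^Th-u^TSh=\tau_a\,u^Tf+d^Tg-u^TSg .
\end{equation}
We can bound $u$ without computing it.

\begin{lemma}\label{lem:u}
For every unit vector $d$, $\|u\|_2\le2/c$ and $\|u\|_S\le1/\sqrt c$.
\end{lemma}

\begin{proof}
By \eqref{eq:moce},
\begin{equation}\label{eq:gs}
 L+L^T=S+\operatorname{diag}\big(S_{\tA\tA}+2\tau_aI,\ S_{\tC\tC}+2\tau_cI\big),
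\end{equation}
and all eigenvalues of the last matrix are at least $c$. Therefore
\[
 \|u\|_S^2+c\|u\|_2^2\le2u^TLu=2d^Tu\le2\|u\|_2 .
\]
This gives the first bound, and the second follows from $2t-ct^2\le1/c$.
\end{proof}

\subsection{Model expansion and the remainder}
The next two conditions are Assumptions 3 and 4 of \cite{moce}. They limit the
true and the estimated coefficients left outside $\tA$. Let
$\mA_s=\{j:|\beta_j^*|>\sigma\sqrt{2\log p}/n\}$.

\begin{assp}\label{as:true}
$\|\beta^*_{\tC\cap\mA_s}\|_2=o_p(n^{-1/2})$.
\end{assp}

\begin{assp}\label{as:lasso}
$\sqrt{\hat a}\,\|\hat\beta_{\lambda,\tC}\|_\infty=o_p(n^{-1/2})$.
\end{assp}

For the sparsity and the tuning parameters we require
\begin{equation}\label{eq:rates}
 a=o(n/\log p),\quad \lambda=O(\sqrt{\log p/n}),\quad
 \tau_a=o(n^{-1/2}),\quad 1/\tau_c=O(1).
\end{equation}
These rates follow from \eqref{eq:oldrates} and (R1). Indeed, $RE(a,3)$
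presupposes $a\ge1$, so $\log p=o(n)$, which gives the rate for $\tau_a$. The
rate for $\tau_c$ follows from $\lmax(p-\tilde a)\ge1$.

\begin{lemma}\label{lem:r}
Under Assumptions \ref{as:design}--\ref{as:lasso} and \eqref{eq:rates}, we have
$\delta=o_p(n^{-1/2})$, $\|h\|_2=O_p(1)$ and $\|r\|_2=o_p(n^{-1/2})$.
\end{lemma}

\begin{proof}
Assumption~\ref{as:lasso} gives $\|\hat\beta_{\lambda,\tC}\|_2=o_p(n^{-1/2})$,
and Assumption~\ref{as:true} gives
\begin{equation}\label{eq:leak}
 \|\beta^*_{\tC}\|_2^2\le\|\beta^*_{\tC\cap\mA_s}\|_2^2
 +2\sigma^2a\log p/n^2=o_p(1/n).
\end{equation}
These two vectors have at most $\hat a$ and $b_{fn}$ nonzero entries, so
\[
 \delta\le\big(1+\sqrt{\lmax(\hat a)}\big)\|\hat\beta_{\lambda,\tC}\|_2
 +\big(1+\sqrt{\lmax(b_{fn})}\big)\|\beta^*_{\tC}\|_2=o_p(n^{-1/2}).
\]
Since $\mathbb E\|\epsilon\|_2^2=n\sigma^2$ and $\lambda^2a\to0$,
Lemma~\ref{lem:lasso} yields $\|h\|_2=O_p(1)$. Finally, apply Cauchy--Schwarz
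and Lemma~\ref{lem:u} to \eqref{eq:key}. As $\|f\|_2\le\|h\|_2$ and
$1/c=O_p(1)$,
\[
 \|r\|_2=\sup_{\|d\|_2=1}d^Tr
 \le\frac{2\tau_a}{c}\|h\|_2+\frac{\delta}{\sqrt c}=o_p(n^{-1/2}).\qedhere
\]
\end{proof}

\section{Main results}\label{sec:main}
We now state asymptotic normality (ASN). Throughout, $d$ is a nonrandom unit
vector, which may vary with $n$ and need not be sparse.

\subsection{ASN under Gaussian errors}
\begin{assp}\label{as:gauss}
$\epsilon\sim N(0,\sigma^2I_n)$, and $(\tA,\tau_a,\tau_c)$ is nonrandom or
independent of $\epsilon$.
\end{assp}

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{as:design}--\ref{as:lasso} and \eqref{eq:rates}
hold, and that $v>0$ and $1/v=O_p(1)$. Then, however $\tA$ was chosen,
\[
 \sqrt n\,v^{-1}d^T(\bt-\beta^*)
 =\frac1{\sqrt n}\,v^{-1}d^TL^{-1}X^T\epsilon+o_p(1).
\]
Under Assumption~\ref{as:gauss}, the leading term on the right has the $N(0,1)$
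distribution for every $n$.
\end{thm}

\begin{proof}
By \eqref{eq:TZ} and Lemma~\ref{lem:r}, $|T-Z|\le\sqrt n\|r\|_2/v=o_p(1)$.
Under Assumption~\ref{as:gauss}, condition on $(\tA,\tau_a,\tau_c)$. Then
\eqref{eq:TZ} shows that $Z$ is the inner product of a fixed unit vector with
the standard Gaussian vector $\epsilon/\sigma$.
\end{proof}

The hypotheses of \cite[Theorem 5.1]{moce}, read with (R1)--(R4), imply those of
Theorem~\ref{thm:main}, and the conclusions are the same. This completes the
proof of their theorem; nothing below is needed for it.

\subsection{Length of confidence interval}
The interval based on $T$ has length proportional to $v/\sqrt n$. The next
result shows that (R3) is automatic for contrasts with nonvanishing weight on
$\tA$. It also describes what happens when $v$ is small.

\begin{coro}\label{cor:v}
Suppose that Assumptions \ref{as:design}--\ref{as:lasso} and \eqref{eq:rates}
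hold and that $v>0$.
\begin{itemize}
\item[(i)] If $1/\|d_{\tA}\|_2=O_p(1)$, then $1/v=O_p(1)$.
\item[(ii)] If $\sqrt n\,\tau_a/v=o_p(1)$, then $T=Z+\sqrt n\,d^Tg/v+o_p(1)$.
Hence $T=Z+o_p(1)$ if and only if $\sqrt n\,d^Tg/v=o_p(1)$.
\end{itemize}
\end{coro}

\begin{proof}
(i) Let $d'$ agree with $d$ on $\tA$ and vanish elsewhere. Then
$\|d'\|_2^2=u^TLd'=u^TSd'+\tau_au^Td'$. Therefore
$\|d'\|_2\le\sqrt{\lmax(\tilde a)}\,v/\sigma+2\tau_a/c$, and the last term is
$o_p(1)$.

(ii) By \eqref{eq:TZ}, \eqref{eq:key} and Lemmas \ref{lem:u} and \ref{lem:r},
\[
 \Big|T-Z-\frac{\sqrt n\,d^Tg}v\Big|
 \le\frac{2\sqrt n\,\tau_a}{cv}\|h\|_2+\frac{\sqrt n\,\delta}\sigma=o_p(1).\qedhere
\]
\end{proof}

In particular, part (ii) allows $v\to0$ for a coefficient outside $\tA$ that is
zero and is estimated as zero by the LASSO.

\subsection{ASN under non-Gaussian errors}
The remainder was bounded without normality, so Theorem 5.2 of \cite{moce}
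follows under the same readings. Let $w=Xu/\|Xu\|_2$.

\begin{assp}\label{as:clt}
The triple $(\tA,\tau_a,\tau_c)$ is nonrandom, $\|w\|_\infty\to0$, and
$\epsilon_1^2$ is uniformly integrable as $n$ varies.
\end{assp}

The last requirement holds if the error law is fixed, or if it has a bounded
moment of some order greater than two.

\begin{thm}\label{thm:clt}
If Assumption~\ref{as:clt} replaces Assumption~\ref{as:gauss} in
Theorem~\ref{thm:main}, then $Z$ and $T$ converge in distribution to $N(0,1)$.
\end{thm}

\begin{proof}
Write $Z=\sum_iw_i\eta_i$ with $\eta_i=\epsilon_i/\sigma$. For every $t>0$,
\[
 \sum_iw_i^2\,\mathbb E\big[\eta_i^2\,1\{|w_i\eta_i|>t\}\big]
 \le\mathbb E\big[\eta_1^2\,1\{|\eta_1|>t/\|w\|_\infty\}\big]\to0 .
\]
This is Lindeberg's condition, so $Z$ converges to $N(0,1)$. So does
$T=Z+o_p(1)$.
\end{proof}

\section{Counterexamples}\label{sec:examples}
Example $i$ below satisfies the printed hypotheses of
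\cite[Theorem 5.1]{moce} and all of (R1)--(R4) except (R$i$). In each of them
\eqref{eq:claim} fails, and $T$ does not converge to $N(0,1)$.

\subsection{Setup}
Let $n$ be large and the errors standard Gaussian. Take
\[
 p=n^2,\qquad \lambda=8\sqrt{\log p/n},\qquad \tau_a=1/n,
\]
and, except in Example~\ref{ex:1}, $\tau_c=\sqrt{\lmax(p-\tilde a)}$. Denote the
columns of $X$ by $x_j$, and use the inner product
$\langle x,x'\rangle=x^Tx'/n$. Each example specifies the Gram matrix $S_0$ of
the first $k\le n/2$ columns. The remaining columns are orthogonal to these and
nearly orthogonal to each other. In particular, $u$ vanishes outside the first
$k$ coordinates whenever $d$ does.

Put $\xi=X^T\epsilon/n$ and $\Omega=\{\|\xi\|_\infty\le\lambda/4\}$. The Appendix
constructs the design, checks the hypotheses, and shows that
$\mathbb P(\Omega)\to1$ and that, on $\Omega$,
\begin{equation}\label{eq:solutions}
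 \bl=\begin{cases}(1+\xi_1-\lambda)e_1&\text{in Examples \ref{ex:1} and \ref{ex:4}},\\
 0&\text{in Examples \ref{ex:2} and \ref{ex:3}}.\end{cases}
\end{equation}

\subsection{Failure of the expansion}
We compute $T-Z$ from \eqref{eq:TZ} and \eqref{eq:key}. Each of the three terms
in \eqref{eq:key} is responsible for one example.

\begin{exam}[small $\tau_c$]\label{ex:1}
Let $k=\lfloor n/2\rfloor$, let $x_1,x_3,\dots,x_k$ be orthonormal, and set
\[
 x_2=\frac{x_1}n+\Big(\frac{1-n^{-2}}{k-2}\Big)^{1/2}\sum_{j=3}^kx_j,\qquad
 \beta^*=e_1,\quad \tA=\{1\},\quad d=e_2 .
\]
With $z=\sum_{j=2}^ku_jx_j$, the equation $L^Tu=d$ reads
\[
 (1+\tau_a)u_1=-\langle x_1,z\rangle,\qquad
 \langle x_j,z\rangle+\tau_cu_j=1\{j=2\}\quad(2\le j\le k).
\]
The vectors $x_2,\dots,x_k$ are linearly independent. Their span contains
$nx_1$, which solves the second system when $\tau_c=0$. So for fixed $n$ and
$\tau_c\downarrow0$ we have $z\to nx_1$, and both $-\tau_au_1$ and $v$ tend to
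$n/(n+1)$. Choose $\tau_c\in(0,1]$ so small that both are within $1/n$ of this
limit. On $\Omega$ we have $g=0$ and $f=(\xi_1-\lambda)e_1$, so
\[
 T-Z=(1+o(1))\sqrt n\,(\lambda-\xi_1)\to\infty .
\]
\end{exam}

\begin{exam}[correlated omitted signals]\label{ex:2}
Let $a=\lceil n^{1/4}\rceil$ and $k=a+1$, and let all off-diagonal entries of
$S_0$ equal $1/2$. Take $\tA=\{1\}$, $d=e_1$ and
$\beta^*=(a\sqrt n)^{-1}(e_2+\dots+e_k)$. Then $u=ve_1$ with
$v=1/(1+\tau_a)$. On $\Omega$ we have $f=0$ and $g=-\beta^*$, so
\[
 T-Z=\sqrt n\,e_1^TS\beta^*=1/2 .
\]
\end{exam}

\begin{exam}[vanishing $v$]\label{ex:3}
Let $S_0=I_2$, $\tA=\{1\}$, $d=e_2$ and $\beta^*=(n\tau_c)^{-1/2}e_2$. The matrix
$S_{\tC\tC}$ has trace $p-1$ and rank at most $n$, so
$\tau_c^2\ge(p-1)/n\to\infty$. Here $u=ve_2$ with $v=1/(1+\tau_c)>0$. On $\Omega$
we have $f=0$ and $g=-\beta^*$, so
\[
 T-Z=-\sqrt n\,\beta_2^*\,(1-v)/v=-\sqrt{\tau_c}\to-\infty .
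\]
\end{exam}

\subsection{Failure of normality of the leading term}
\begin{exam}[data-dependent expansion]\label{ex:4}
Let $k=2$, $S_{12}=1/2$ and $\beta^*=d=e_1$. Let $Z'$ and $Z''$ be the values of
$Z$ for the fixed models $\{1\}$ and $\{1,2\}$. The corresponding pairs
$(u_1,u_2)$ tend to $(1,0)$ and $(4/3,-2/3)$, and the values of $v$ tend to $1$
and $2/\sqrt3$. Thus $Z'$ and $Z''$ are jointly Gaussian and standard, with
correlation tending to $\sqrt3/2$. Both are functions of $y-x_1$. Let $\tA$ be
the model with the larger value. Then $Z=\max(Z',Z'')$, and
\[
 \mathbb P(Z\le0)\to\frac14+\frac{\arcsin(\sqrt3/2)}{2\pi}=\frac5{12}.
\]
The expansion $T=Z+o_p(1)$ still holds, by Theorem~\ref{thm:main}.
\end{exam}

\section{Discussion}\label{sec:disc}
Identity \eqref{eq:key} explains why no rate of convergence for the LASSO is
needed. Inside the expanded model, the LASSO error is multiplied by
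$\tau_a=o(n^{-1/2})$, so it only has to be bounded. Outside the model it is
negligible by Assumptions \ref{as:true} and \ref{as:lasso}. Identity
\eqref{eq:gs} shows that the coupling between the two blocks cannot amplify
either part by more than a bounded factor, however large $S_{\tC\tA}$ is.

The statistical difficulty therefore lies in choosing $\tA$. The practical rule
in \cite{moce} uses the same response as the estimator. The expansion applies to
that rule whenever the hypotheses of Theorem~\ref{thm:main} hold, but
Example~\ref{ex:4} shows that normality then needs a further argument, which we
do not supply. One sufficient condition, in the spirit of \cite{zsw}, is that
$(\tA,\tau_a,\tau_c)$ equal a nonrandom triple with probability tending to one.
For Gaussian errors, $Z$ then coincides with a standard normal variable with
probability tending to one.

\section*{Appendix}
\subsection*{A.1\quad Verification of the setup in Section~\ref{sec:examples}}
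\emph{Design.} Realize $S_0$ by $k$ centered columns. The orthogonal complement
of these columns and of the constant vector has dimension $N\ge n/2-1$. In an
orthonormal basis of it, draw $p-k$ vectors with independent, equally likely
coordinates $\pm N^{-1/2}$. By Hoeffding's inequality, the inner product of a
given pair exceeds $\sqrt{6\log p/N}$ in absolute value with probability at most
$2p^{-3}$. Hence in some realization no pair does. We use that realization for
the remaining columns.

\emph{Eigenvalues.} Let $\Sigma_0=I$ in Example~\ref{ex:1} and
$\Sigma_0=\operatorname{diag}(S_0,I)$ otherwise. All eigenvalues of $\Sigma_0$
are at least $1/2$, and $\mu=|S-\Sigma_0|_\infty=O(\sqrt{\log n/n})$. Thus
\[
 \|\nu\|_S^2\ge\tfrac12\|\nu\|_2^2-\mu\|\nu\|_1^2 .
\]
The vectors in condition $RE(a,3)$ satisfy $\|\nu\|_1^2\le16a\|\nu\|_2^2$, and
$a\mu\to0$, so that condition holds. Also $\lmin(2)\ge1/2-2\mu$ and
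$\lmax(2)\le2$, so $SE(2)$ holds.

\emph{LASSO solutions.} Each $\xi_j$ is $N(0,1/n)$, so
$\mathbb P(\Omega^c)\le2p\,e^{-2\log p}\to0$. Now work on $\Omega$. In Examples
\ref{ex:2} and \ref{ex:3}, $\|\beta^*\|_1\le n^{-1/2}$. Hence
$\|X^Ty/n\|_\infty\le n^{-1/2}+\lambda/4<\lambda$, and $0$ satisfies
\eqref{eq:kkt}. In Examples \ref{ex:1} and \ref{ex:4}, the vector in
\eqref{eq:solutions} has a positive first entry and gives
$\lambda\kappa=\xi+(\lambda-\xi_1)Se_1$. Thus $\kappa_1=1$, and
$|\kappa_j|\le1/4+5/8<1$ for $j\ne1$ because $|S_{1j}|\le1/2$. So
\eqref{eq:kkt} holds again. By strict convexity of the squared loss, all LASSO
solutions have the same fitted vector, and hence the same $\kappa$. They vanish
wherever $|\kappa_j|<1$, so the solution in \eqref{eq:solutions} is unique.

\emph{Remaining hypotheses.} On $\Omega$ we have $\max(\tilde a,\hat a)\le2$, and
$\bl$ is supported in $\tA$. This gives $SE(\max(\tilde a,\hat a))$ and
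Assumption~\ref{as:lasso}. In the four examples, $\sqrt n\|\beta^*_{\tC}\|_2$
equals $0$, $a^{-1/2}$, $\tau_c^{-1/2}$ and $0$, which gives
Assumption~\ref{as:true}. The rates \eqref{eq:oldrates} hold by construction.
Finally, $b_{fn}\le1$ except in Example~\ref{ex:2}, $v$ is bounded away from zero
except in Example~\ref{ex:3}, and $\tA$ is nonrandom except in
Example~\ref{ex:4}.

\begin{thebibliography}{99}
\bibitem{berk} Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013).
Valid post-selection inference. \emph{Ann. Statist.} \textbf{41} 802--837.

\bibitem{brt} Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous
analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} \textbf{37}
1705--1732.

\bibitem{buh} B\"uhlmann, P. (2013). Statistical significance in
high-dimensional linear models. \emph{Bernoulli} \textbf{19} 1212--1242.

\bibitem{jm} Javanmard, A. and Montanari, A. (2014). Confidence intervals and
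hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.}
\textbf{15} 2869--2909.

\bibitem{ly} Liu, H. and Yu, B. (2013). Asymptotic properties of Lasso+mLS and
Lasso+Ridge in sparse high-dimensional linear regression. \emph{Electron. J.
Stat.} \textbf{7} 3124--3169.

\bibitem{ost} Ostrowski, A. M. (1954). On the linear iteration procedures for
symmetric matrices. \emph{Rend. Mat. Appl.} \textbf{14} 140--163.

\bibitem{reich} Reich, E. (1949). On the convergence of the classical iterative
method of solving linear simultaneous equations. \emph{Ann. Math. Statist.}
\textbf{20} 448--451.

\bibitem{tib} Tibshirani, R. (1996). Regression shrinkage and selection via the
lasso. \emph{J. R. Stat. Soc. Ser. B} \textbf{58} 267--288.

\bibitem{vdg} van de Geer, S. (2014). Statistical theory for high-dimensional
models. arXiv:1409.8557.

\bibitem{vbrd} van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R.
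(2014). On asymptotically optimal confidence regions and tests for
high-dimensional models. \emph{Ann. Statist.} \textbf{42} 1166--1202.

\bibitem{moce} Wang, F., Zhou, L., Tang, L. and Song, P. X.-K. (2019). Method of
contraction-expansion (MOCE) for simultaneous inference in linear models.
arXiv:1908.01253.

\bibitem{jmlr} Wang, F., Zhou, L., Tang, L. and Song, P. X.-K. (2021). Method of
contraction-expansion (MOCE) for simultaneous inference in linear models.
\emph{J. Mach. Learn. Res.} \textbf{22}(192) 1--32.

\bibitem{wr} Wasserman, L. and Roeder, K. (2009). High-dimensional variable
selection. \emph{Ann. Statist.} \textbf{37} 2178--2201.

\bibitem{zz} Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low
dimensional parameters in high dimensional linear models. \emph{J. R. Stat.
Soc. Ser. B} \textbf{76} 217--242.

\bibitem{zsw} Zhao, S., Shojaie, A. and Witten, D. (2017). In defense of the
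indefensible: A very na\"ive approach to high-dimensional inference.
arXiv:1705.05543.
\end{thebibliography}

\end{document}
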